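\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\ESS}{\mathrm{ESS}}
\newtheorem{lemma}{\bf{Lemma}}
\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{remark}{Remark}
\renewenvironment{proof}{\noindent\textit{Proof:}}{\hspace*{\fill}~$\blacksquare$\par}
\newenvironment{proofof}[1]{\noindent\textit{Proof of #1:}}{\hspace*{\fill}~$\blacksquare$\par}

\title{\LARGE \bf
A Short Proof of the Sampling Efficiency Theorem\\
for Linear-Quadratic Laguerre-MPPI
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Laguerre-MPPI is a form of Model Predictive Path Integral control (MPPI) that samples a few basis coefficients in place of a whole input sequence.
For a linear plant with a convex quadratic cost and zero reference input, Tahori et al.\ computed its asymptotic error covariance and its asymptotic effective sample size (ESS) ratio.
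They also proved that this ratio, maximized over the initial estimate, is at least the corresponding maximum for conventional MPPI, provided that the sampling covariances are matched and the number of candidate basis functions does not exceed the horizon.
This paper gives a short, self-contained proof of these results under the same assumptions.
The proof rests on one observation: in natural parameters, the optimal distribution is the midpoint of two other Gaussian distributions.
The closed forms then follow from evaluating a ratio of densities at one point.
The comparison follows from the arithmetic--geometric mean inequality for two numbers, without any use of eigenvalues.
\end{abstract}

\section{INTRODUCTION}

In Model Predictive Path Integral control (MPPI)~\cite{Williams2018}, the controller draws random input sequences, simulates the plant for each of them, and averages them with weights that favor a low cost.
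This average is an importance sampling estimate, and its quality is commonly measured by the effective sample size (ESS)~\cite{Agapiou2017}.
Over a long horizon, a few samples may carry nearly all of the weight.

To counter this effect, Tahori, Inoue, Irie, Taki, and Hatano~\cite{Tahori2026} introduced Laguerre-MPPI, which samples only in the span of selected Laguerre functions.
Their main result, for linear plants with quadratic costs, has two parts.
The first gives the asymptotic error covariance and the asymptotic ESS ratio in closed form~\cite[Thm.~5]{Tahori2026}.
Its proof computes the weighted Gaussian moments, applies the delta method, and simplifies a quotient of normalization constants.
The second states that, with matched covariances, the best asymptotic ESS ratio of Laguerre-MPPI is at least that of conventional MPPI~\cite[Thm.~6]{Tahori2026}.
Its proof writes the ratio as a product over eigenvalues, compares two spectra by the Courant--Fischer theorem, and differentiates the factors to establish their monotonicity.

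This paper derives both parts from a single relation.
Multiplying the sampling density by the powers $0$, $1$, and $2$ of the weight produces three Gaussian densities, up to normalization, and the natural parameters of the middle one are the averages of those of the other two.
Beyond elementary algebra and the formula for the Gaussian density, we use only the strong law of large numbers, the central limit theorem, and Slutsky's lemma.

The three theorems below are due to~\cite{Tahori2026}, and none of the lemmas of that paper is assumed.
Our contribution lies in the proofs.
\begin{enumerate}
\item We obtain the feedback form of the controller, the error covariance, and the ESS ratio without computing the moments of the unnormalized weight (Sections~\ref{sec:stability} and~\ref{sec:essdef}).
\item We prove the comparison by showing that each added basis vector multiplies the reciprocal of the best ESS ratio by a factor of at least one (Section~\ref{sec:dim}).
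\end{enumerate}
The classical ideas that we borrow are identified in Section~\ref{sec:related}.

\textit{Notation:}
We write $|X|$ for the determinant, $X\succ0$ and $X\succeq0$ for symmetric positive definite and semidefinite matrices, and $\|z\|_X^2:=z^\top Xz$.
The symbols $\otimes$, $\mathrm{col}$, and $\xrightarrow{d}$ stand for the Kronecker product, vertical stacking, and convergence in distribution.
The Gaussian distribution $\mathcal{N}(\mu,\Lambda^{-1})$ has the natural parameters $(\Lambda,\Lambda\mu)$ and the density $|\Lambda/2\pi|^{1/2}\exp(-\frac12\|\vartheta-\mu\|_\Lambda^2)$.

\section{PRELIMINARIES: LAGUERRE-MPPI}\label{sec:prelim}
Sections~\ref{sec:basis} and~\ref{sec:LQ} recall the setting of~\cite{Tahori2026}.
Section~\ref{sec:related} places our argument in the literature.

\subsection{Laguerre Expansion of the Input}\label{sec:basis}
Fix a pole $a\in[0,1)$.
The Laguerre functions $l_1,l_2,\ldots$ are the coefficient sequences of the power series
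\begin{equation}\label{eq:gen}
\sum_{k\ge0}l_i(k)s^k=\sqrt{1-a^2}\,\frac{(s-a)^{i-1}}{(1-as)^i}.
\end{equation}
Let $L(k):=[l_1(k)\,\cdots\,l_N(k)]^\top$.
Each of the $m$ input channels uses $d$ of these $N$ candidates.
The choice is recorded in the selection matrix $\Sel:=\mathrm{diag}(\Sel_1,\ldots,\Sel_m)$, where each $\Sel_j$ consists of $d$ distinct columns of $I_N$.
Over a horizon $T$, a coefficient $\vartheta\in\R^{md}$ generates the input sequence
\begin{equation*}
V=\mathrm{col}(v(0),\ldots,v(T-1))=Q_\Sel\vartheta,
\end{equation*}
where
\begin{align*}
Q_\Sel&:=\mathrm{col}(P_\Sel(0),\ldots,P_\Sel(T-1)),\\
P_\Sel(k)&:=(I_m\otimes L(k)^\top)\Sel.
\end{align*}
We need only one property of the Laguerre functions.
\smallskip
\begin{lemma}\label{lem:rank}
If $N\le T$, the columns of $Q_\Sel$ are linearly independent.
\end{lemma}
\smallskip
\begin{proof}
A short argument from \eqref{eq:gen} is given in the Appendix.
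\end{proof}

\subsection{Linear-Quadratic Setting and Algorithm}\label{sec:LQ}
Throughout the paper, the plant is $x(k+1)=Ax(k)+Bv(k)$, the reference input is zero, and the state cost is
\begin{equation*}
S(V):=\|x(T)\|_\Pi^2+\sum_{k=0}^{T-1}\|x(k)\|_W^2,\qquad \Pi,W\succeq0.
\end{equation*}
We fix the current state $x(0)=x$.
The predicted states are linear in $(x,V)$, so
\begin{equation}\label{eq:cost}
S(V)=\|V\|_{\bar H}^2+2V^\top\bar Gx+\mathrm{const.}
\end{equation}
for matrices $\bar H\succeq0$ and $\bar G$ that do not depend on $x$ or on the basis.
Put $H_\Sel:=Q_\Sel^\top\bar HQ_\Sel$ and $G_\Sel:=Q_\Sel^\top\bar G$.

Given a temperature $\lambda>0$ and any covariance $\Sigma_\Sel\succ0$, the optimal distribution has the density
\begin{equation}\label{eq:qstar}
q^*(\vartheta)\propto\exp\Bigl(-\frac{S(Q_\Sel\vartheta)}{\lambda}-\frac12\|\vartheta\|_{\Sigma_\Sel^{-1}}^2\Bigr).
\end{equation}
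Its mean $\varpi^*$ is the optimal coefficient.
Starting from an initial estimate $\hat\varpi$, Laguerre-MPPI draws independent samples $\vartheta^1,\ldots,\vartheta^M$ from $\mathcal{N}(\hat\varpi,\Sigma_\Sel)$.
We write $\E$ for the expectation under this distribution and $\langle g\rangle:=\frac1M\sum_{i}g(\vartheta^i)$ for the sample average.
With the weight
\begin{equation}\label{eq:w}
w(\vartheta):=\exp\Bigl(-\frac{S(Q_\Sel\vartheta)}{\lambda}-\hat\varpi^\top\Sigma_\Sel^{-1}\vartheta\Bigr),
\end{equation}
define
\begin{equation*}
\varpi^\dagger:=\frac{\langle w\vartheta\rangle}{\langle w\rangle},\quad
\ESS:=M\frac{\langle w\rangle^2}{\langle w^2\rangle},\quad
\kappa^\Sel:=\frac{\E[w^2]}{\E[w]^2}.
\end{equation*}
The plant receives the input $u^\dagger:=P_\Sel(0)\varpi^\dagger$.

Conventional MPPI with the input covariance $\Sigma_v\succ0$ is the same procedure with $Q_\Sel$ replaced by $I_{mT}$ and $\Sigma_\Sel^{-1}$ replaced by $R:=I_T\otimes\Sigma_v^{-1}$.
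We call the covariances of the two methods \emph{matched} if
\begin{equation}\label{eq:matched}
\Sigma_\Sel^{-1}=\sum_{k=0}^{T-1}P_\Sel(k)^\top\Sigma_v^{-1}P_\Sel(k)=Q_\Sel^\top RQ_\Sel.
\end{equation}
For $N\le T$, the right-hand side is positive definite by Lemma~\ref{lem:rank}.
Of the three theorems, only Theorem~\ref{thm:compare} requires \eqref{eq:matched}.

\subsection{Related Works}\label{sec:related}
Two lines of earlier work are close to our argument.

The first concerns importance sampling.
The limit theorems for self-normalized estimates are classical~\cite{Geweke1989}, and we follow the derivation through Slutsky's lemma given by Agapiou et al.~\cite[Sec.~2.3]{Agapiou2017}.
The number $\kappa^\Sel-1$ is a $\chi^2$-divergence, for which closed forms are known for Gaussian distributions~\cite[Prop.~2.4]{SanzAlonso2020} and for exponential families~\cite{Nielsen2013}.
The device of reading such a formula from density values at one point appears in the work of Nielsen and Nock~\cite{Nielsen2020}.
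Ito et al.~\cite[Prop.~3]{Ito2026} also obtained an eigenvalue product for the best ESS ratio, for a version of MPPI whose prior is centered at the warm start.

The second concerns determinant inequalities.
Formula \eqref{eq:kappa0} below identifies the negative logarithm of the best ESS ratio as the S-divergence between two positive definite matrices.
Once this is noticed, the comparison becomes an instance of Sra's theorem that this divergence contracts under compression~\cite[Thm.~4.15]{Sra2011}.
The proof there uses the matrix geometric mean, its behavior under compression, and the monotonicity of a determinant ratio in the matrix order.
The same inequality is a consequence of the log-concavity of ratios of leading principal minors, which Cover and Thomas~\cite{Cover1988} proved by entropy methods.
We invoke neither result.
Our Lemma~\ref{lem:add} uses the idea behind a classical proof of Bergstr\"om's inequality~\cite[Ch.~2]{Beckenbach1961}: a ratio of consecutive minors is the minimum of a quadratic form.

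Thus the matrix inequality and the individual devices are known.
What we add is the reduction of both parts of the result of~\cite{Tahori2026} to these devices through one midpoint relation.

\section{STABILITY ANALYSIS}\label{sec:stability}
This section identifies the optimal distribution, which already yields the closed-loop description in~\cite[Thm.~4]{Tahori2026}.
For $p\in\{0,1,2\}$, let $q_p$ be the density of $\mathcal{N}(m_p,\Lambda_p^{-1})$, where
\begin{align*}
\Lambda_p&:=\Sigma_\Sel^{-1}+\frac{2p}{\lambda}H_\Sel\succ0,\\
m_p&:=\Lambda_p^{-1}\Bigl[(1-p)\Sigma_\Sel^{-1}\hat\varpi-\frac{2p}{\lambda}G_\Sel x\Bigr].
\end{align*}
In particular, $m_0=\hat\varpi$, and $q_0$ is the sampling density.
Both natural parameters are affine in $p$, which gives the \emph{midpoint relation}
\begin{equation}\label{eq:mid}
\Lambda_0+\Lambda_2=2\Lambda_1,\qquad
\Lambda_0m_0+\Lambda_2m_2=2\Lambda_1m_1.
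\end{equation}
\begin{theorem}\label{thm:loop}
In the setting of Section~\ref{sec:LQ}, we have the following for all $x$ and $\hat\varpi$.
\begin{enumerate}
\item The optimal coefficient is
\begin{equation*}
\varpi^*=m_1=-\Bigl(H_\Sel+\frac\lambda2\Sigma_\Sel^{-1}\Bigr)^{-1}G_\Sel x.
\end{equation*}
\item The applied input is $u^\dagger=-K(\Sel)x+\varepsilon_M$, where
\begin{align*}
K(\Sel)&:=P_\Sel(0)\Bigl(H_\Sel+\frac\lambda2\Sigma_\Sel^{-1}\Bigr)^{-1}G_\Sel,\\
\varepsilon_M&:=P_\Sel(0)(\varpi^\dagger-\varpi^*).
\end{align*}
\item As $M\to\infty$, $\varepsilon_M\to0$ almost surely.
\end{enumerate}
\end{theorem}
\medskip
\begin{proof}
\textit{1), 2)}
By \eqref{eq:cost}, the exponent in \eqref{eq:qstar} is $-\frac12\|\vartheta\|_{\Lambda_1}^2+\vartheta^\top\Lambda_1m_1+\mathrm{const.}$
Hence $q^*=q_1$, which gives both statements.

\textit{3)}
In the product $wq_0$, the terms $\hat\varpi^\top\Sigma_\Sel^{-1}\vartheta$ cancel, so $wq_0\propto q^*=q_1$.
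The normalized weight is therefore
\begin{equation}\label{eq:r}
r:=\frac{w}{\E[w]}=\frac{q_1}{q_0}.
\end{equation}
With $\xi(\vartheta):=r(\vartheta)(\vartheta-m_1)$, we obtain
\begin{equation}\label{eq:ratio}
\varpi^\dagger-\varpi^*=\frac{\langle\xi\rangle}{\langle r\rangle},\qquad \E[\xi]=0,\qquad\E[r]=1.
\end{equation}
The claim follows from the strong law of large numbers.
\end{proof}
\smallskip
The infinite-sample closed loop is thus $x(k+1)=(A-BK(\Sel))x(k)$.
It is asymptotically stable exactly when $A-BK(\Sel)$ has spectral radius below one.

\section{SAMPLING EFFICIENCY ANALYSIS}\label{sec:ess}
We now prove the main result.
Section~\ref{sec:essdef} applies the midpoint relation to densities, and Section~\ref{sec:dim} applies it to squared distances.

\subsection{Effective Sample Size}\label{sec:essdef}
Let $\nu:=\hat\varpi-\varpi^*=m_0-m_1$, and define
\begin{align}
\Psi&:=\Sigma_\Sel^{-1}+\Sigma_\Sel^{-1}\Lambda_2^{-1}\Sigma_\Sel^{-1}\succ0,\notag\\
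\kappa_0^\Sel&:=\frac{\bigl|I_{md}+\frac2\lambda\Sigma_\Sel H_\Sel\bigr|}{\bigl|I_{md}+\frac4\lambda\Sigma_\Sel H_\Sel\bigr|^{1/2}}
=\frac{|\Lambda_1|}{\sqrt{|\Lambda_0||\Lambda_2|}}.\label{eq:kappa0}
\end{align}
The two expressions in \eqref{eq:kappa0} agree because $I_{md}+\frac{2p}{\lambda}\Sigma_\Sel H_\Sel=\Lambda_0^{-1}\Lambda_p$.
The next theorem is~\cite[Thm.~5]{Tahori2026}.
\medskip
\begin{theorem}\label{thm:ess}
In the setting of Section~\ref{sec:LQ}, fix $x$ and $\hat\varpi$, and let $M\to\infty$.
\begin{enumerate}
\item (Sampling error) $\sqrt M(\varpi^\dagger-\varpi^*)\xrightarrow{d}\mathcal{N}(0,\Xi)$, where
\begin{equation*}
\Xi:=\kappa^\Sel\bigl[\Lambda_2^{-1}+(m_2-m_1)(m_2-m_1)^\top\bigr].
\end{equation*}
\item (ESS ratio) $\ESS/M\to1/\kappa^\Sel$ almost surely.
\item (Closed form) $\kappa^\Sel=\kappa_0^\Sel\exp\bigl(\frac12\nu^\top\Psi\nu\bigr)$.
\end{enumerate}
\end{theorem}
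\medskip
\begin{proof}
By \eqref{eq:mid}, the quadratic and linear terms of $2\ln q_1-\ln q_0-\ln q_2$ vanish, so $q_1^2/(q_0q_2)$ is a constant $c$.
In view of \eqref{eq:r}, this says that $r^2q_0=cq_2$.
Integration gives $c=\E[r^2]=\kappa^\Sel$, and therefore
\begin{equation}\label{eq:key}
r^2q_0=\kappa^\Sel q_2.
\end{equation}

\textit{1)}
By \eqref{eq:key},
\begin{equation*}
\E[\xi\xi^\top]=\kappa^\Sel\!\int(\vartheta-m_1)(\vartheta-m_1)^\top q_2(\vartheta)\,d\vartheta=\Xi.
\end{equation*}
The central limit theorem gives $\sqrt M\langle\xi\rangle\xrightarrow{d}\mathcal{N}(0,\Xi)$.
Since $\langle r\rangle\to1$ almost surely, Slutsky's lemma and \eqref{eq:ratio} give the claim.

\textit{2)}
By the strong law of large numbers, $\ESS/M=\langle r\rangle^2/\langle r^2\rangle\to1/\kappa^\Sel$ almost surely.

\textit{3)}
Evaluate the constant $q_1^2/(q_0q_2)$ at $\vartheta=m_1$:
\begin{equation*}
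\kappa^\Sel=\kappa_0^\Sel\exp\Bigl(\frac12\|\nu\|_{\Lambda_0}^2+\frac12\|m_2-m_1\|_{\Lambda_2}^2\Bigr).
\end{equation*}
By \eqref{eq:mid}, $\Lambda_2(m_2-m_1)=-\Lambda_0\nu$, so the exponent is $\frac12\nu^\top\Psi\nu$.
\end{proof}
\smallskip
\begin{remark}\label{rem:max}
Neither $\varpi^*$ nor $\kappa_0^\Sel$ depends on $\hat\varpi$.
The largest asymptotic ESS ratio is therefore $1/\kappa_0^\Sel$, attained only at $\hat\varpi=\varpi^*$.
The proofs of Theorems~\ref{thm:loop} and~\ref{thm:ess} use no property of $Q_\Sel$, so they cover conventional MPPI as well.
\end{remark}

\subsection{Dimension Reduction and the ESS Comparison}\label{sec:dim}
For matched covariances, we write $\kappa_0(N,\Sel):=\kappa_0^\Sel$.
The next theorem is~\cite[Thm.~6]{Tahori2026}, together with the identification of its right-hand side with conventional MPPI.
\medskip
\begin{theorem}\label{thm:compare}
In the setting of Section~\ref{sec:LQ}, assume $N\le T$ and \eqref{eq:matched}.
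For every pole $a\in[0,1)$ and every selection matrix $\Sel$, we have the following.
\begin{enumerate}
\item If $\mu_1,\ldots,\mu_{md}$ are the eigenvalues of $\Sigma_\Sel^{1/2}H_\Sel\Sigma_\Sel^{1/2}$, then
\begin{equation*}
\kappa_0(N,\Sel)=\prod_{i=1}^{md}\frac{1+2\mu_i/\lambda}{\sqrt{1+4\mu_i/\lambda}}.
\end{equation*}
\item The value of $\kappa_0$ for conventional MPPI is $\kappa_0(T,I_{mT})$, and
\begin{equation}\label{eq:main}
\kappa_0(N,\Sel)\le\kappa_0(T,I_{mT}).
\end{equation}
\end{enumerate}
\end{theorem}
\medskip
Our proof of 2) is independent of 1).
Let $X_p:=R+\frac{2p}{\lambda}\bar H\succ0$, so that again $X_1=\frac12(X_0+X_2)$.
For a matrix $Q$ with $mT$ rows and linearly independent columns, define
\begin{equation*}
f(Q):=\frac{|Q^\top X_1Q|}{\sqrt{|Q^\top X_0Q|\,|Q^\top X_2Q|}}.
\end{equation*}
Condition \eqref{eq:matched} gives $\Lambda_p=Q_\Sel^\top X_pQ_\Sel$.
By \eqref{eq:kappa0}, the value of $\kappa_0$ is thus $f(Q_\Sel)$ for Laguerre-MPPI and $f(I_{mT})$ for conventional MPPI.
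We compare them by adding one column at a time.
\smallskip
\begin{lemma}\label{lem:add}
If $b\in\R^{mT}$ and the columns of $[Q\ \,b]$ are linearly independent, then $f([Q\ \,b])\ge f(Q)$.
\end{lemma}
\smallskip
\begin{proof}
Let $h_p:=\min_y\|b-Qy\|_{X_p}^2>0$, and let $z_p=b-Qy_p$ be the minimizing residual.
The rule ``volume equals base times height'' reads
\begin{equation*}
\bigl|[Q\ \,b]^\top X_p[Q\ \,b]\bigr|=|Q^\top X_pQ|\,h_p.
\end{equation*}
Indeed, replacing $b$ by $z_p$ leaves the left-hand determinant unchanged, and it makes the matrix block diagonal because $Q^\top X_pz_p=0$.
Hence $f([Q\ \,b])=f(Q)\,h_1/\sqrt{h_0h_2}$, and
\begin{equation}\label{eq:amgm}
h_1=\frac{\|z_1\|_{X_0}^2+\|z_1\|_{X_2}^2}{2}\ge\frac{h_0+h_2}{2}\ge\sqrt{h_0h_2}.
\end{equation}
\end{proof}
\smallskip
\begin{proofof}{Theorem~\ref{thm:compare}}
\textit{1)}
The matrices $\Sigma_\Sel H_\Sel$ and $\Sigma_\Sel^{1/2}H_\Sel\Sigma_\Sel^{1/2}$ are similar, so the product is the first expression in \eqref{eq:kappa0}.

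\textit{2)}
If $Q$ is square and invertible, the factor $|Q|^2$ cancels in $f(Q)$, and $f(Q)=f(I_{mT})$.
By Lemma~\ref{lem:rank}, this applies to the full Laguerre basis, so $\kappa_0(T,I_{mT})=f(I_{mT})$.
By the same lemma, any $Q_\Sel$ can be completed to an invertible matrix by appending columns.
Lemma~\ref{lem:add}, applied at each step, gives $f(Q_\Sel)\le f(I_{mT})$.
\end{proofof}
\smallskip
With Remark~\ref{rem:max}, inequality \eqref{eq:main} says that the best asymptotic ESS ratio of Laguerre-MPPI is at least that of conventional MPPI.
As in~\cite{Tahori2026}, each method is evaluated at its own best initial estimate.
\smallskip
\begin{remark}
Equality throughout \eqref{eq:amgm} forces $\|z_1\|_{X_0}^2=h_0=h_2=\|z_1\|_{X_2}^2$, and hence $z_1^\top\bar Hz_1=0$ with $z_1\ne0$.
Consequently, \eqref{eq:main} is strict whenever $\bar H\succ0$ and $d<T$.
\end{remark}

\section{NUMERICAL EXAMPLE}
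A case that can be computed by hand illustrates Lemma~\ref{lem:add}.
Take $A=B=W=\Pi=\Sigma_v=1$, $\lambda=2$, and $T=2$.
Then
\begin{equation*}
X_0=I_2,\quad
X_1=\begin{bmatrix}3&1\\1&2\end{bmatrix},\quad
X_2=\begin{bmatrix}5&2\\2&3\end{bmatrix}.
\end{equation*}
For $a=1/2$ and $N=d=1$, the matrix $Q_\Sel$ is a multiple of $[2\ \,1]^\top$, and $f(Q_\Sel)=18/\sqrt{155}\approx1.446$.
Appending $b=[1\ \,0]^\top$ gives $(h_0,h_1,h_2)=(1/5,\,5/18,\,11/31)$, so \eqref{eq:amgm} becomes
\begin{equation*}
\frac{5}{18}\ge\frac{43}{155}\ge\sqrt{\frac{11}{155}}.
\end{equation*}
Multiplying $f(Q_\Sel)$ by $h_1/\sqrt{h_0h_2}\approx1.043$ recovers the value $f(I_2)=5/\sqrt{11}\approx1.508$ of conventional MPPI.

\section{CONCLUSIONS}
We gave short proofs of the linear-quadratic Theorems~4--6 of~\cite{Tahori2026} under their original assumptions.
The midpoint relation \eqref{eq:mid} yields the density identity \eqref{eq:key}, which contains both the error covariance and the ESS ratio.
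For matched covariances, the same relation reduces the comparison with conventional MPPI to the scalar inequality \eqref{eq:amgm}.
The Laguerre functions enter only through their linear independence, so the argument applies unchanged to any other linearly independent family of input sequences.

\section*{Appendix}
\begin{proofof}{Lemma~\ref{lem:rank}}
The channels have separate coefficients and $N\le T$.
It therefore suffices to show that $l_1,\ldots,l_N$ are linearly independent on $\{0,\ldots,N-1\}$.
Suppose that $\sum_ic_il_i(k)=0$ for all $k<N$.
Multiplying the generating function of $\sum_ic_il_i$ by $(1-as)^N/\sqrt{1-a^2}$ and using \eqref{eq:gen}, we find that the polynomial
\begin{equation*}
\sum_{i=1}^Nc_i(s-a)^{i-1}(1-as)^{N-i}
\end{equation*}
is divisible by $s^N$.
Its degree is less than $N$, so it is zero.
If $c_j$ were the first nonzero coefficient, dividing by $(s-a)^{j-1}$ and setting $s=a$ would give $c_j(1-a^2)^{N-j}=0$, which is impossible for $a\in[0,1)$.
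\end{proofof}

\end{document}
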